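# Gaussian Mean Testing under Changing Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne, Gouleakis, Wang and Yang showed that truncating a Gaussian $\mathcal N(\mu,I_d)$ to an unknown set does not make it harder to test $\mu=0$ against $\|\mu\|_2\ge\alpha$. As long as the lost mass $\varepsilon$ is small enough, $\Theta(\sqrt d/\alpha^2)$ samples are necessary and sufficient. Their truncation set stays the same throughout the experiment. We ask what happens if it can be revised $k$ times in response to the data collected so far. When the tester is not told the times of the revisions, we prove that the sample complexity is
$$\Theta\left(\frac{\sqrt d}{\alpha^2}+\min\left\{\frac{k}{\log k}\cdot\frac{\sqrt d}{\alpha^2},\ \frac{\varepsilon^2d}{\alpha^4}\right\}\right).$$
When it is told the times, though still not the sets, the factor $k/\log k$ becomes $\sqrt k$. Both results are tight up to universal constants in all four parameters, and both are achieved in polynomial time.

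## 1 Introduction

In Gaussian mean testing, we receive samples from $\mathcal N(\mu,I_d)$ and must decide whether $\mu$ is zero or has norm at least $\alpha$. This takes $\Theta(\sqrt d/\alpha^2)$ samples, far fewer than the $\Theta(d/\alpha^2)$ needed to learn $\mu$. Canonne, Gouleakis, Wang and Yang [CGWY25] proved that the saving survives *truncation*, in which samples outside an unknown set of mass $1-\varepsilon$ are never recorded, provided that $\varepsilon\sqrt{\log(1/\varepsilon)}\lesssim\alpha$.

A truncation set describes the acceptance region of a sensor, or the inclusion criteria of a study. Such rules get revised: sensors are recalibrated, and protocols are amended after an interim look at the data. One revision is enough to defeat the tester of [CGWY25], which takes the inner product of the empirical means of the two halves of the sample. The first of these means has norm about $\sqrt{d/n}$. Truncating the second half along it moves the statistic by at least about $\varepsilon\sqrt{d/n}$, which exceeds the signal $\alpha^2$ unless $n\gtrsim\varepsilon^2d/\alpha^4$.

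A simple repair is to run the tester on $O(k)$ consecutive groups of samples and take a majority vote. This tolerates $k$ revisions at $k$ times the cost. We ask for the true price: *how many samples does mean testing need when the truncation set may change $k$ times?*

**Problem formulation.** Let $\mathcal N(\mu,I_d,S)$ denote $\mathcal N(\mu,I_d)$ conditioned on $S$. At each time $t$, an adversary chooses a set $S_t$ of mass at least $1-\varepsilon$ under $\mathcal N(\mu,I_d)$, and a fresh sample $X_t\sim\mathcal N(\mu,I_d,S_t)$ is drawn. The choice may depend on $\mu$, on $X_1,\dots,X_{t-1}$ and on private randomness. A *change* is a time $t\ge2$ with $S_t\ne S_{t-1}$, and at most $k$ changes are allowed. The tester knows $d,\alpha,\varepsilon,k$ and sees the samples in order. Against every adversary it must satisfy:

- **(Completeness)** when $\mu=0$, it accepts with probability at least $2/3$;
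- **(Soundness)** when $\|\mu\|_2\ge\alpha$, it rejects with probability at least $2/3$.

With *unannounced* changes, the tester sees nothing else. With *announced* changes, the adversary raises a visible flag before at most $k$ of the samples, and may change the set only at those times.

Throughout we assume that $\varepsilon\le1/2$ and
$$C_0\,\varepsilon\sqrt{\log(1/\varepsilon)}\le\alpha\le1$$
for a large universal constant $C_0$. This is the regime in which [CGWY25] obtain the rate $\sqrt d$. When $\alpha$ is a small multiple of $\varepsilon\sqrt{\log(1/\varepsilon)}$, they show that a fixed set already forces $\Omega(d)$ samples.

### 1.1 Our contributions

Write $n_0=\sqrt d/\alpha^2$, so that $\varepsilon^2d/\alpha^4=\varepsilon^2n_0^2$. We determine the sample complexity in both models for all $k\ge2$.

- With unannounced changes, the cost grows as $(k/\log k)\,n_0$ (Theorem 3.1). So the majority vote is suboptimal by a logarithmic factor. The reason is that the signal can be measured separately on about $\log k$ time scales, and the tester can ensure that each change disturbs only a constant number of them in total.
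- With announced changes, the cost grows as $\sqrt k\,n_0$ (Theorem 4.1). The lower bound holds even when the changes follow a fixed public schedule.
- In both models the growth stops at $n_0+\varepsilon^2n_0^2$. Up to logarithms, this is the cost of testing against an adversary who sees the entire sample and rewrites an $\varepsilon$ fraction of it [Nar22, CHLLN23].

| Truncation sets | Sample complexity | For constant $\varepsilon,\alpha$ |
|---|---|---|
| Fixed in advance ([CGWY25], Lemma 2.2) | $\Theta(n_0)$ | $\Theta(\sqrt d)$ |
| $k$ announced changes | $\Theta(n_0+\min\{\sqrt k\,n_0,\ \varepsilon^2n_0^2\})$ | $\Theta(\min\{\sqrt{kd},\ d\})$ |
| $k$ unannounced changes | $\Theta(n_0+\min\{\frac{k}{\log k}n_0,\ \varepsilon^2n_0^2\})$ | $\Theta(\min\{\frac{k\sqrt d}{\log k},\ d\})$ |

*Table 1: The cost of changing the truncation set.*

For constant $\varepsilon$ and $\alpha$, testing therefore becomes as hard as learning after $\Theta(d)$ announced changes, but after only $\Theta(\sqrt d\log d)$ unannounced ones.

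### 1.2 Related Works

**Testing and learning from truncated samples.** The closest work is [CGWY25], whose unknown-truncation setting is our case $k=0$ and whose tester comes from [DKP23]. Wang, Oliveira and Gouleakis [WOG26] extend it beyond Gaussians. Learning under truncation is studied in [DGTZ18, KTZ19], and under the related realizable contamination model in [DKP26, VPHK26]. In these works the mechanism that hides samples is fixed. We know of no earlier bounds for a truncation set that changes with the data.

**Robust mean testing.** Under strong contamination the sample complexity is $\tilde\Theta(n_0+\varepsilon^2n_0^2)$; see [Nar22] and [CHLLN23, Theorem 1.5]. The latter paper shows that oblivious contamination can be strictly cheaper. Our adversary cannot insert points or look ahead, so those lower bounds do not apply to it. Deletions made after seeing the whole sample are studied for simple binary hypotheses in [VPJ26].

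**Adaptive sources.** Sources in which an adversary picks each conditional law go back to Santha and Vazirani [SV86]. Brandão, Harrow, Lee and Peres [BHLP20] show that such adaptivity does not change the asymptotic error exponent for testing between two convex classes. Our results concern the dependence on dimension, where adaptivity does matter.

**Techniques.** We borrow several standard ideas:

- multiscale scan statistics [DS01];
- lower bounds by moment matching [LNS99] and by the $\chi^2$ method [IS03];
- the dyadic decomposition of prefix sums, as used in [DNPR10];
- switching rarely while maintaining a prescribed law, as in lazy online learning [KV05];
- imitating a density by a finely divided set, as in the lower bounds of [DGTZ18, KTZ19].

The main new steps are Lemmas 3.3 and 3.5.

## 2 Notation and Preliminaries

**Notation.** The letters $C,c$ denote positive universal constants that may vary between occurrences. Norms of vectors are Euclidean. An *interval* is a set of consecutive times, and it is *dyadic* if it has the form $\{j2^i+1,\dots,(j+1)2^i\}$. Let $\mathcal F_t$ be generated by the adversary's randomness and $X_1,\dots,X_t$. A process is *predictable* if its value at time $t$ is $\mathcal F_{t-1}$-measurable. Put
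$$\nu_t=\mathbb E[X_t\mid\mathcal F_{t-1}],\qquad \xi_t=X_t-\nu_t,\qquad \rho=\max\{\|\mu\|,\alpha\}.$$
The truncated mean $\nu_t$ is constant between changes.

We use three elementary lemmas, proved in Appendix A.

**Lemma 2.1 (Drift and noise).** *The following hold against every adversary.*

1. *$\|\nu_t-\mu\|\le\alpha/10$, so $\|\nu_t\|\le1.1\rho$. For all $s,t$, we have $|\langle\nu_s,\nu_t\rangle|\le\alpha^2/100$ if $\mu=0$, and $\langle\nu_s,\nu_t\rangle\ge\frac34\rho^2$ if $\|\mu\|\ge\alpha$.*
2. *$\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]\preceq2I_d$.*
3. *For a fixed interval $W$ and predictable vectors with $\|w_t\|\le B$,*
$$\Pr\Big[\Big|\sum_{t\in W}\langle w_t,\xi_t\rangle\Big|>r\Big]\le2e^{-cr^2/(B^2|W|)},\qquad \Pr\Big[\Big\|\sum_{t\in W}\xi_t\Big\|>C_1\sqrt{|W|d}\Big]\le e^{-5d},$$
*where $C_1$ is universal. Both bounds also hold conditionally on $\mathcal F_s$ for $s<\min W$.*

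**Lemma 2.2 (Sets fixed in advance).** *Let $S_1,\dots,S_{2b}$ be deterministic. Let $\alpha'\ge\alpha$ and $b\ge C_2\sqrt d/\alpha'^2$, for a large universal $C_2$. The test that rejects when*
$$b^{-2}\Big\langle\sum_{t\le b}X_t,\sum_{b<t\le2b}X_t\Big\rangle>\alpha'^2/4$$
*distinguishes $\mu=0$ from $\|\mu\|\ge\alpha'$ with error probability at most $1/100$.*

A *soft adversary with budget $\varepsilon$* chooses, in place of a set, any distribution $Q_t$ with $Q_t\le\mathcal N(\mu,I_d)/(1-\varepsilon)$, and then $X_t\sim Q_t$. Its changes are the times at which $Q_t\neq Q_{t-1}$.

**Lemma 2.3 (Soft truncation).** *In either model, a tester that is correct against all adversaries with $k$ changes is also correct against all soft adversaries with $k$ changes.*

## 3 Testing under Unannounced Changes

**Theorem 3.1.** *For every $k\ge2$, the sample complexity of mean testing under $k$ unannounced changes is*
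$$\Theta\Big(n_0+\min\Big\{\frac{k}{\log k}\,n_0,\ \varepsilon^2n_0^2\Big\}\Big).$$

The upper bound has two regimes, treated in Lemmas 3.2 and 3.4. The lower bound is Lemma 3.6. For the upper bound we may assume that $k\ge k_0$ for a large constant $k_0$, since a tester for $k_0$ changes also handles fewer.

### 3.1 When Changes Are Few: $k/\log k\le\varepsilon^2n_0$

**Lemma 3.2.** *If $k\ge k_0$ and $k/\log k\le\varepsilon^2n_0$, then Algorithm 1 is correct and uses $O(kn_0/\log k)$ samples.*

Let $\mathcal H$ be the set of integers $h$ with $k^{-1/2}n_0\le2^h\le k^{-1/4}n_0$, so that $|\mathcal H|=\Theta(\log k)$. A *node of level* $h\in\mathcal H$ is a dyadic interval $I\subseteq[n]$ of length $2^{h+1}$. Its left and right halves $L_I,R_I$ have length $b_I=2^h$.

A node $I$ *watches* the pair $(J,W)$ if $J\subseteq I$ is a node and $W\subseteq R_I$ is a nonempty interval lying after $L_J$. The tolerance of this pair is
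$$T(I,J,W)=\sqrt{b_I}\,\big(|W|/b_J\big)^{1/4}.$$
The constants $A$, $K$ and $k_0$ are chosen large, in that order.

> **Algorithm 1: Mean tester for unannounced changes**
>
> 1. Draw $n$ samples, where $n$ is the least power of two that is at least $Kkn_0/\log k$.
> 2. Run the test of Lemma 2.2, with $\alpha'=k^{1/8}\alpha$ and $b=\lceil C_2k^{-1/4}n_0\rceil$, on each of the first $100k$ groups of $2b$ samples. If at least half of the groups reject, return REJECT.
> 3. For each node $I$, let $u_I=(b_Id)^{-1/2}\sum_{s\in L_I}X_s$. If $\|u_I\|>C_1+2$, reset $u_I$ to $0$.
> 4. For $t\in R_I$, call $I$ *alive at $t$* if $\big|\sum_{r\in W}\langle u_J,X_r\rangle\big|\le A\,T(I,J,W)$ for every pair $(J,W)$ watched by $I$ with $\max W<t$. Let $\chi_{I,t}$ be the indicator of this event.
> 5. Compute $Z=\sum_I b_I^{-1/2}\sum_{t\in R_I}\chi_{I,t}\langle u_I,X_t\rangle$ and $\Lambda=\sum_Ib_I/n_0$.
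> 6. Return REJECT if $Z>\Lambda/4$, and ACCEPT otherwise.

Each node correlates its two halves, and stops as soon as any direction that it watches shows an unusual drift. Each level contributes $n/(2n_0)$ to $\Lambda$, so $\Lambda=\Theta(Kk)$.

Step 2 handles large means, so suppose that $\rho^2\le k^{1/4}\alpha^2$. If $u_J$ was not reset and $t$ lies after $L_J$, then
$$\sqrt{b_J}\,\langle u_J,\nu_t\rangle=p_{J,t}+g_{J,t},\tag{1}$$
where
$$p_{J,t}=\frac1{\sqrt d}\sum_{s\in L_J}\big(\langle\nu_s,\nu_t\rangle+\langle\xi_s,\nu_s\rangle\big),\qquad g_{J,t}=\frac1{\sqrt d}\sum_{s\in L_J}\langle\xi_s,\nu_t-\nu_s\rangle.$$
The term $p$ carries the signal. The term $g$ is the bias that the adversary creates by aligning a new set with old noise. Let $\mathcal G$ be the event that every node $J$ satisfies
$$\Big\|\sum_{s\in L_J}\xi_s\Big\|\le C_1\sqrt{b_Jd}\qquad\text{and}\qquad\Big|\sum_{s\in L_J}\langle\xi_s,\nu_s\rangle\Big|\le b_J\rho^2/100.$$

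**Lemma 3.3 (One change causes constant bias).** *Suppose that $\rho^2\le k^{1/4}\alpha^2$. Fix $j\le k$. Let $U$ consist of the times from the $j$-th change up to, but excluding, the next one, with $U=\emptyset$ if there is no $j$-th change. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_I\sum_{t\in R_I\cap U}\chi_{I,t}\,|g_{I,t}|/b_I\Big]\le C_A,$$
*where $C_A$ depends only on $A$.*

The bound does not grow with the number of levels. A drift that noticeably biases a short node is soon seen by all much longer nodes containing it, and they stop before collecting much bias. The total bias is therefore $O(k)$, against a signal of order $Kk$. Both lemmas are proved in Appendix B.

### 3.2 When Changes Are Many: $k/\log k>\varepsilon^2n_0$

**Lemma 3.4.** *There is a polynomial-time tester that uses $O(n_0+\varepsilon^2n_0^2)$ samples and is correct for any number of changes.*

The tester computes the direction of the empirical mean of the first half of the sample. It then counts how many of the remaining samples have positive inner product with this direction. Truncation moves the probability of each such event by at most $\varepsilon$. The proof is in Appendix B.

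### 3.3 Mean Testing Lower Bound

The lower bound rests on a one-dimensional statement. In it, truncating the first sample counts as a change, and so does truncating the last.

**Lemma 3.5 (Hiding a shift with few changes).** *Let $0<\beta\le1/2$ and $0\le a\le\beta$. Let $b=2^D\ell$ for integers $D\ge0$ and $\ell\ge\beta^{-2}$. There are two soft adversaries with budget $\beta$, for $\mathcal N(0,1)$ and $\mathcal N(a,1)$ respectively, whose laws $P^0,P^1$ on $b$ samples satisfy*
$$\mathrm{KL}(P^1\|P^0)\le Ca^2b\,2^{-3D/2}.$$
*Each of them makes at most $Ca\sqrt b$ changes in expectation.*

Without truncation the divergence would be $a^2b/2$. When $a\sqrt b$ is small, the two adversaries usually do nothing at all. Nevertheless they reduce the divergence by a factor of order $2^{3D/2}$, at an expected cost that does not grow with $D$. The proof, in Appendix C, matches two moments of a hidden drift afresh on every dyadic interval.

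**Lemma 3.6.** *Every tester for $k\ge2$ unannounced changes needs $\Omega(n_0+\min\{kn_0/\log k,\ \varepsilon^2n_0^2\})$ samples.*

*Proof sketch.* For a random $\mu$, a stretch of $b$ samples reveals a direction in which $\mu$ has size $a\approx\sqrt b/n_0$. We use Lemma 3.5 to hide this component during the next $b$ samples, at a cost of about $b/n_0$ changes. Doing so on every dyadic interval costs $n/n_0$ changes per scale, and only $O(\log k)$ scales are needed. The full proof is in Appendix D.

## 4 Testing under Announced Changes

When the times of the changes are known, the tester can simply avoid comparing samples across a change.

**Theorem 4.1.** *For every $k\ge1$, the sample complexity of mean testing under $k$ announced changes is $\Theta(n_0+\min\{\sqrt k\,n_0,\ \varepsilon^2n_0^2\})$.*

If $\sqrt k>\varepsilon^2n_0$, the upper bound follows from Lemma 3.4. Otherwise we use the following tester, with a large constant $K$.

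> **Algorithm 2: Mean tester for announced changes**
>
> 1. Let $b=\lceil Kn_0/\sqrt k\rceil$, and draw $n=kb$ samples.
> 2. Cut $[n]$ into *runs*, after each multiple of $b$ and before each flagged time.
> 3. Let $Z$ be the sum of $\langle X_s,X_t\rangle$ over the pairs $s<t$ in a common run, and let $M$ be the number of these pairs.
> 4. Return REJECT if $Z>M\alpha^2/4$, and ACCEPT otherwise.

*Proof sketch.* There are about $n^2/k$ pairs, and about $n_0^2$ pairs are needed to detect the signal. For the lower bound, the adversary cancels at regular intervals the whole component of $\mu$ revealed so far, so that only pairs within one interval are informative. The lower bound is proved in Appendix D and the upper bound in Appendix E.

## 5 Conclusion and Future Work

Truncation leaves the cost of mean testing unchanged when it does not react to the data. When it reacts $k$ times, the cost depends on what is recorded.

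- **Unannounced changes** multiply the sample complexity by $k/\log k$, until it reaches the strong contamination rate.
- **Announced changes** multiply it by only $\sqrt k$, up to the same limit. A record of when the set was revised thus gives a polynomial saving, even though it says nothing about the sets.

Our testers need an upper bound on $k$, and it would be interesting to design a sequential tester that adapts to the number of changes actually made. The same question can also be asked for covariance testing.

## A Omitted proofs from Section 2

**Proof of Lemma 2.1.** Removing mass at most $\varepsilon$ moves the mean of $\mathcal N(\mu,I_d)$ by $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ [CGWY25, Lemma 3.3]. This is at most $\alpha/10$, and the rest of item 1 follows by Cauchy–Schwarz.

The conditional law of $X_t$ has density at most $2$ with respect to $\mathcal N(\mu,I_d)$. This gives item 2. It also shows that $\langle w,X_t-\mu\rangle$ is conditionally sub-Gaussian with parameter $C\|w\|$. Centering preserves this property [Ver18, Lemma 2.6.8], so
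$$\mathbb E[e^{\langle w,\xi_t\rangle}\mid\mathcal F_{t-1}]\le e^{C\|w\|^2}.$$
Iterating over $t\in W$ and applying Chernoff's bound gives the first inequality of item 3. The second follows by a union bound over a $1/2$-net of the unit sphere of size $5^d$. ∎

**Proof of Lemma 2.2.** The samples are independent, so the statistic has mean $b^{-2}\sum_{s\le b<t}\langle\nu_s,\nu_t\rangle$. Each of the two empirical means has covariance at most $2I_d/b$. The variance of the statistic is therefore at most $4d/b^2+C\rho^2/b$. Now apply Lemma 2.1(1) and Chebyshev's inequality. ∎

**Proof of Lemma 2.3.** Fix $\mu$, a tester using $n$ samples, and a soft adversary.

Given $Q\le\mathcal N(\mu,I_d)/(1-\varepsilon)$, define a set $S^m$ as follows. In each dyadic cube $B$ of side $2^{-m}$, keep the points whose first coordinate is below a threshold, chosen so that the kept part has Gaussian mass $(1-\varepsilon)Q(B)$. Then $S^m$ has mass $1-\varepsilon$, and $Q^m=\mathcal N(\mu,I_d,S^m)$ agrees with $Q$ on these cubes. The $n$-fold products have uniformly bounded densities with respect to $\mathcal N(\mu,I_d)^{\otimes n}$, and dyadic step functions are dense in $L^1$. Hence
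$$\int\psi\,d(Q^m)^{\otimes n}\to\int\psi\,dQ^{\otimes n}\quad\text{for every bounded measurable }\psi.$$

The adversary uses at most $k+1$ distributions in succession. Condition on its randomness and on the history when it adopts the $j$-th one, $Q$. We may draw $n$ samples from $Q$ in advance and use as many as needed. The conditional acceptance probability then has the form $\int\psi\,dQ^{\otimes n}$.

By dominated convergence, drawing these samples from $Q^m$ instead changes the overall acceptance probability arbitrarily little when $m$ is large. Making this replacement for $j=1,\dots,k+1$ in turn gives an ordinary adversary with at most $k$ changes. Its acceptance probability is arbitrarily close to the original one. ∎

## B Proofs of the upper bounds in Section 3

We first record some estimates for Algorithm 1. Since $k\ge k_0$ and $\varepsilon\le\alpha$, we have $k^{3/4}\le k/\log k\le\alpha^2n_0=\sqrt d$. When $\rho^2\le k^{1/4}\alpha^2$, every node therefore satisfies
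$$b_I\rho^2\le\sqrt d,\qquad b_I\alpha^2\ge k^{1/4},\qquad \rho^2\le b_I.\tag{2}$$
There are at most $2Kk^{3/2}$ nodes. By Lemma 2.1(3),
$$\Pr[\mathcal G^c]\le2Kk^{3/2}\big(e^{-5d}+2e^{-ck^{1/4}}\big)\le0.01.$$

On $\mathcal G$, no $u_J$ is reset, and $|p_{J,t}|\le2b_J\rho^2/\sqrt d$. If $I$ watches $(J,W)$, then (2) gives $|p_{J,t}|\le2b_J/b_I$. Since $|W|,b_J\le b_I$, it follows that
$$b_J^{-1/2}\sum_{t\in W}|p_{J,t}|\le2|W|/\sqrt{b_I}\le2\,T(I,J,W).\tag{3}$$

For a node $I$ and a time $r$, define
$$\Xi_{I,r}=\max\frac{\big|\sum_{t\in W}\langle u_J,\xi_t\rangle\big|}{T(I,J,W)}.$$
The maximum is over the pairs watched by $I$ with $\min W\ge r$, and is $0$ if there are none. We claim that
$$\mathbb E[\Xi_{I,r}^8\mid\mathcal F_{r-1}]\le C.\tag{4}$$

First consider pairs in which $W$ is dyadic, with $|W|=2^{-i}b_I$ and $b_J=2^{-j}b_I$. On $W$ the vector $u_J$ is predictable and bounded. By Lemma 2.1(3), the eighth moment of the ratio is at most $C|W|^4/T^8=C2^{-2i-2j}$. There are at most $2^{i+j}$ such pairs, so these moments have a bounded sum over all $i,j\ge0$.

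A general $W$ is a disjoint union of dyadic intervals, at most two of each length. Their tolerances sum to at most $13\,T(I,J,W)$. This proves (4).

**Proof of Lemma 3.3.** Let $\tau$ be the time of the $j$-th change. Since $\{\tau=r\}\in\mathcal F_{r-1}$, we may condition on the value of $\tau$ and on $\mathcal F_{\tau-1}$.

If $t\in U\cap R_I$ and $g_{I,t}\ne0$, then $L_I$ begins before $\tau$, so $\tau\in I$. Thus only the nodes containing $\tau$ contribute. Let $I_h$ be the one of level $h$. For every $t\in U$ after $L_{I_h}$,
$$g_{I_h,t}=g_h:=\frac1{\sqrt d}\sum_{s\in L_{I_h},\,s<\tau}\langle\xi_s,\nu_\tau-\nu_s\rangle.$$
The numbers $g_h$ are fixed by the conditioning. The pathwise estimates below hold on $\mathcal G$.

For $H\in\mathcal H$, the times in $U\cap R_{I_H}$ at which $I_H$ is alive form an interval. If it is nonempty, then by (1) its last element contributes
$$|g_H|2^{-H}\le C\rho\,2^{-H/2}+2^{1-H}.$$
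By (2), these contributions sum to at most $C$. Let $V_H$ be the rest of the interval, and let $x_H=|V_H|/2^H\le1$. It remains to bound $\sum_H|g_H|x_H$.

Take $h\le H$ in $\mathcal H$. Let $W$ be the part of $V_H$ after $L_{I_h}$, and let $y=|W|/2^H$. If $h=H$, then $y=x_H$. In general $y\ge x_H-2^{h-H}$, because $V_H$ starts no earlier than $\tau$ and $L_{I_h}$ ends before $\tau+2^h$.

If $W$ is nonempty, then $I_H$ watches $(I_h,W)$ and is alive at a time after $W$. By (1) and (3),
$$|W|\,2^{-h/2}|g_h|\le B_H\,T(I_H,I_h,W),\qquad B_H:=A+2+\Xi_{I_H,\tau}.$$
Rearranging gives the following inequality, which is trivial when $W$ is empty:
$$y^{3/4}|g_h|\le B_H\,2^{-(H-h)/4}.\tag{5}$$

Put $\gamma_h=\min\{1,|g_h|\}$. With $h=H$, inequality (5) gives $|g_H|x_H\le B_Hx_H^{1/4}$. Since also $|g_H|x_H\le|g_H|$, we get $|g_H|x_H\le B_H\gamma_H$. With $h<H$, inequality (5) gives
$$x_H\le2^{h-H}+y\le2B_H^{4/3}\,2^{-(H-h)/3}\gamma_h^{-4/3},$$
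where $1/0=\infty$. Combining these bounds,
$$|g_H|x_H\le2B_H^{4/3}z_H,\qquad z_H:=\min\Big\{\gamma_H,\ \min_{h<H}2^{-(H-h)/12}\gamma_h^{-1/3}\Big\}.$$

The numbers $z_H\in[0,1]$ are fixed by the conditioning. Suppose that $h<H$ and that $z_h,z_H>2^{-i}$ for an integer $i\ge1$. Then $\gamma_h>2^{-i}$, so $2^{-i}<2^{-(H-h)/12}2^{i/3}$, which means $H-h<16i$. Hence at most $16i$ levels have $z_H>2^{-i}$, and
$$\sum_Hz_H\le\sum_{i\ge1}16i\,2^{1-i}=64.$$
By (4), the conditional expectation of each $B_H^{4/3}$ is bounded in terms of $A$ alone. ∎

**Proof of Lemma 3.2.** Step 2 uses $O(k^{3/4}n_0)$ samples, which is at most $n$ for $k\ge k_0$.

Suppose that $\mu=0$ or $\|\mu\|\ge k^{1/8}\alpha$. Couple each group with the experiment in which its initial set is kept throughout the group. By Lemma 2.2, the probability that the group contains no change and answers wrongly is at most $1/100$. At most $k$ groups contain a change. So the expected number of wrong answers is at most $2k$, and Step 2 errs with probability at most $1/25$.

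It remains to analyze $Z$ when $\rho^2\le k^{1/4}\alpha^2$. On $\mathcal G$, equation (1) gives $Z=Z_1+Z_2+Z_3$, where
$$Z_1=\sum_{I}\sum_{t\in R_I}\chi_{I,t}\frac{p_{I,t}}{b_I},\qquad Z_2=\sum_{I}\sum_{t\in R_I}\chi_{I,t}\frac{g_{I,t}}{b_I},\qquad Z_3=\sum_{I}\sum_{t\in R_I}\chi_{I,t}\frac{\langle u_I,\xi_t\rangle}{\sqrt{b_I}}.$$

Before the first change, $g_{I,t}=0$. Lemma 3.3 therefore gives $\mathbb E[\mathbf 1_{\mathcal G}|Z_2|]\le C_Ak$.

The indicators $\chi_{I,t}$ are predictable. So the level-$h$ part of $Z_3$ is a martingale with variance at most $Cn/2^h$. Summing standard deviations over the levels gives $\mathbb E|Z_3|\le C\sqrt K\,k^{3/4}$.

Since $\Lambda\ge cKk$, Markov's inequality shows that for large $K$, with probability at least $0.98$, the event $\mathcal G$ holds and $|Z_2|+|Z_3|\le\Lambda/5$.

*Completeness.* If $\mu=0$, then on $\mathcal G$ we have $|p_{I,t}|\le b_I/(50n_0)$. Hence $|Z_1|\le\Lambda/50$, and $Z<\Lambda/4$ with probability at least $0.98$.

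*Soundness.* If $\|\mu\|\ge\alpha$, then on $\mathcal G$ we have $p_{I,t}\ge0.74\,b_I/n_0$. Give node $I$ the weight $b_I/n_0$, so that the total weight is $\Lambda$.

Suppose that $I$ contains no change and $\Xi_{I,1}\le A-2$. Then $g$ vanishes on all pairs watched by $I$, and (3) shows that $I$ stays alive throughout $R_I$.

The nodes containing a change have total weight at most $k\sum_{h\in\mathcal H}2^h/n_0\le2k^{3/4}$. By (4), we can choose $A$ so that $\Pr[\Xi_{I,1}>A-2]\le10^{-3}$. With probability at least $0.99$, the nodes with $\Xi_{I,1}>A-2$ then have weight at most $\Lambda/10$. In that case
$$Z_1\ge0.74\,(0.9\Lambda-2k^{3/4})\ge\Lambda/2.$$
So $Z>\Lambda/4$ with probability at least $0.97$. ∎

**Proof of Lemma 3.4.** Draw $2n$ samples, where $n=\lceil K(n_0+\varepsilon^2n_0^2)\rceil$. Let $Y=\sum_{t\le n}X_t$ and $u=Y/\|Y\|$.

If $\|\mu\|\ge\alpha$, Lemma 2.1 shows that with probability at least $0.9$,
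$$\langle Y,\mu\rangle\ge0.9n\rho^2-C\rho\sqrt n\ge n\rho^2/2,\qquad\|Y\|\le1.1n\rho+C_1\sqrt{nd}.$$
On this event, $\langle u,\mu\rangle\ge\gamma:=c\min\{\alpha,\sqrt n/n_0\}$, where we take $c\le1$. For $C_0$ and $K$ large, $\gamma\ge100(\varepsilon+n^{-1/2})$.

The conditional law of $X_t$ is within $\varepsilon$ of $\mathcal N(\mu,I_d)$ in total variation. So for $t>n$, the conditional probability that $\langle u,X_t\rangle>0$ is at most $1/2+\varepsilon$ if $\mu=0$. It is at least $1/2+\gamma/4-\varepsilon$ if $\langle u,\mu\rangle\ge\gamma$.

Reject when the fraction of positive signs exceeds $1/2+\gamma/8$. Correctness follows from Chebyshev's inequality, applied to the martingale of centered indicators. ∎

## C Proof of Lemma 3.5

Let $\eta>0$ be a small universal constant. Until the last step of the proof, the constants $C$ do not depend on $\eta$. We refer to the cases of mean $0$ and mean $a$ as *world 0* and *world 1*. Densities are taken with respect to $\varphi=\mathcal N(0,1)$, and $e_\theta(x)=e^{\theta x-\theta^2/2}$. In this appendix, $\|\cdot\|$ is the $L^2$ norm under independent samples from $\varphi$.

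The density proportional to $\min\{1,e_a\}$ is admissible in both worlds, since
$$\int\min\{1,e_a\}\,d\varphi\ge1-a\ge1-\beta.\tag{6}$$
If $a\sqrt b>\eta$, both adversaries use it throughout. The divergence is zero, and the number of changes is $2\le2a\sqrt b/\eta$. From now on assume that $a\sqrt b\le\eta$.

**Admissible approximations of shifts.** For $0\le i\le D$, put $\ell_i=b2^{-i}$ and $\theta_i=\eta/\sqrt{\ell_i}$. Then $a\le\theta_i\le\eta\beta$. For $\theta\in\{0,\pm\theta_0,\dots,\pm\theta_D\}$, let $\bar\theta=\max\{|\theta|,a\}$, and let $f_\theta$ be the density proportional to
$$\min\{e_\theta,\ e^{\beta/2},\ e^{\beta/2}e_a\}.$$

For $a'\in\{0,a\}$, the function $y=\log(e_\theta/e_{a'})$ satisfies $|y|\le2\bar\theta(|x|+1)$. Moreover,
$$(e_\theta-e^{\beta/2}e_{a'})_+\le e_\theta\,(y-\beta/2)_+\le4e_\theta|y|^3/\beta^2.$$
So the minimum above is within $C\bar\theta^3/\beta^2\le C\eta^3\beta$ of $e_\theta$ in $L^2$. For small $\eta$, its integral is at least $e^{-\beta/2}$. Consequently $f_\theta\le e^\beta\min\{1,e_a\}$, which makes $f_\theta$ admissible in both worlds. Also $\|f_\theta-e_\theta\|\le C\bar\theta^3/\beta^2$.

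Let $\beta^{-2}\le r\le\bar\theta^{-2}$ and $G=x_1+\dots+x_r$. We claim that
$$\Big\|\prod_{t\le r}f_\theta(x_t)-1-\theta G-\frac{\theta^2}2(G^2-r)\Big\|\le C(\bar\theta\sqrt r)^3.\tag{7}$$
With $e_\theta$ in place of $f_\theta$, this is the Hermite expansion of $e^{\theta G-\theta^2r/2}$, which also applies when $\theta=a$.

To compare the two products, note that their difference $R_t$ after $t$ factors is a martingale. Its increment is
$$R_t\,(f_\theta-1)(x_{t+1})+(f_\theta-e_\theta)(x_{t+1})\prod_{s\le t}e_\theta(x_s).$$
Hence $\|R_{t+1}\|^2\le(1+C\bar\theta^2)\|R_t\|^2+C\bar\theta^6/\beta^4$. It follows that $\|R_r\|^2\le Cr\bar\theta^6/\beta^4\le Cr^3\bar\theta^6$, which proves (7).

**States and weights.** Repeatedly halve $[b]$ into intervals of lengths $\ell_0,\dots,\ell_D$, and call the shortest ones *leaves*. Each adversary has a hidden state $p$, which determines the density of the next sample and has a parameter $\vartheta_p$.

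| State | Density | Parameter |
|---|---|---|
| $\mathrm{idle}_0$ (world 0, no truncation) | $1$ | $0$ |
| $\mathrm{idle}_1$ (world 1, no truncation) | $e_a$ | $a$ |
| rest | $f_0$ | $0$ |
| $(J,\pm)$, for an interval $J$ of length $\ell_i$ | $f_{\pm\theta_i}$ | $\pm\theta_i$ |

Each world assigns nonnegative weights to the states, beginning with weight $1$ on its idle state. The weights are functions of the observed samples only. The adversary ensures that the conditional law of its state, given the samples, is proportional to the weights. Three operations preserve this property.

- *Observation.* After a sample $x$, multiply each weight by the density of its state at $x$. This is Bayes' rule.
- *Injection.* Add weight $q$ to some state. If the previous total weight was $M$, the adversary jumps to that state with probability $q/(M+q)$, using fresh randomness.
- *Transfer.* When $J$ ends, move the weights of $(J,\pm)$ to rest. An adversary in one of those states moves to rest.

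The ratio of the likelihood of the observed samples to the total weight starts at $1$. Observations and transfers preserve it, and injections decrease it. Therefore
$$\text{the likelihood of the samples is always at most the total weight.}\tag{8}$$
In particular, an injection of weight $q$ causes a jump with probability at most $\mathbb E_\varphi q\le\|q\|$.

**The schedule.** On a common sequence of samples, let $m_p$ be the weight of $p$ in world 1 minus its weight in world 0. Let $\mathcal P_J$ consist of $\mathrm{idle}_1$ and the states $(J',\pm)$ with $J'\supseteq J$. At the start of each leaf, perform the following steps.

1. Make the transfers for the intervals that have just ended.
2. Go through the intervals $J$ that begin now, from longest to shortest. For each, choose the real numbers $m_{(J,\pm)}=c_{J,\pm}$ for which
$$\sum_{p\in\mathcal P_J}m_p\vartheta_p=\sum_{p\in\mathcal P_J}m_p\vartheta_p^2=0.\tag{9}$$
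Inject $|c_{J,\pm}|$ into $(J,\pm)$, in world 1 if $c_{J,\pm}>0$ and in world 0 otherwise.
3. Inject weight into the rest state of the lighter world, so that the two total weights become equal.

**Size of the injections.** Let $w_i$ be the maximum of $\big\||c_{J,+}|+|c_{J,-}|\big\|$ over intervals of length $\ell_i$, and let
$$\Gamma_i=a^3+\sum_{j\le i}w_j\theta_j^3.$$
While $J$ lasts, the weights of the states in $\mathcal P_J$ are altered only by observations. By (7) and independence, at every leaf boundary within an interval $J$ of length $\ell_i$,
$$\sum_{p\in\mathcal P_J}\|m_p\|\,|\vartheta_p|^3\le C\Gamma_i.\tag{10}$$

Let $E_1,E_2$ be the two sums in (9) just before $c_{J,\pm}$ are chosen. Solving the two linear equations gives
$$|c_{J,+}|+|c_{J,-}|=\max\{|E_1|/\theta_i,\ |E_2|/\theta_i^2\}.$$
For $J=[b]$ this gives $w_0=a/\theta_0$. If $J$ is the left half of its parent, then $E_1=E_2=0$.

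If $J$ is the right half of its parent $J'$, then
$$E_j=\sum_{p\in\mathcal P_{J'}}m_p\vartheta_p^j\,\Pi_p.$$
Here $m_p$ is taken at the start of $J'$, and $\Pi_p$ is the product of the densities of $p$ over the left half. By (7),
$$\|\Pi_p-1-\vartheta_pG\|\le C\vartheta_p^2\ell_i,\qquad\|\Pi_p-1\|\le C|\vartheta_p|\sqrt{\ell_i}.$$
Use the first expansion in $E_1$ and the second in $E_2$. The leading terms cancel, by (9) for $J'$. Independence and (10) then give $\|E_1\|\le C\ell_i\Gamma_{i-1}$ and $\|E_2\|\le C\sqrt{\ell_i}\,\Gamma_{i-1}$.

Since $\theta_i\sqrt{\ell_i}=\eta$, we obtain $w_i\theta_i^3\le C\eta\,\Gamma_{i-1}$. Fix $\eta$ small enough that $1+C\eta\le2^{1/4}$. As $\Gamma_0\le2a\theta_0^2$, we conclude that
$$\Gamma_i\le2a\theta_0^2\,2^{i/4},\qquad w_i\le\Gamma_i/\theta_i^3\le\frac{2a\sqrt b}{\eta}\,2^{-5i/4}.\tag{11}$$

**The divergence.** Consider a leaf, after step 3, and let $M$ be the common total weight. In world $\omega$, the conditional density of the next $\ell$ samples is $F^\omega/M$, where $F^\omega$ is the weighted sum of the products $\Pi_p$ over the leaf. The state $\mathrm{idle}_0$ always has weight $1$ and density $1$, so $F^0\ge1$.

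Let $\Delta=F^1-F^0=\sum_pm_p\Pi_p$. Steps 2 and 3 ensure that $\sum_pm_p\vartheta_p^j=0$ for $j=0,1,2$. So all the polynomial terms of (7) cancel in $\Delta$.

The state $\mathrm{idle}_0$ leaves no remainder. The rest state leaves a remainder of norm $O(a^3\ell^{3/2})$, and $|m_{\rm rest}|\le1+\sum_{p\in\mathcal P_J}|m_p|$, where $J$ is the leaf. Since $a\le|\vartheta_p|$ on $\mathcal P_J$, inequalities (10) and (11) give
$$\|\Delta\|\le C\ell^{3/2}\Gamma_D\le Ca\sqrt b\,2^{-5D/4}.\tag{12}$$

Bounding KL by $\chi^2$ and using (8), the leaf contributes at most
$$\mathbb E_{P^1}\Big[\frac1M\int\frac{\Delta^2}{F^0}\,d\varphi^{\otimes\ell}\Big]\le\|\Delta\|^2$$
to the chain rule. Summing (12) squared over the $2^D$ leaves gives $\mathrm{KL}(P^1\|P^0)\le Ca^2b\,2^{-3D/2}$.

**The number of changes.** The weight injected in step 3 is at most $|\Delta|$ for the preceding leaf, plus the weight just injected in step 2. By (11) and (12), the expected number of jumps in either world is at most
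$$2\sum_{i=0}^D2^iw_i+2^D\cdot Ca\sqrt b\,2^{-5D/4}=O(a\sqrt b).$$
Every change is a jump, a transfer following a jump, or the final return to no truncation after a jump. So there are at most three changes per jump. ∎

## D Proofs of the lower bounds

We prove Lemma 3.6 and the lower bound of Theorem 4.1 together. By Lemma 2.3 we may use soft adversaries. In world 0, $\mu=0$. In world 1, $\mu$ is uniform on the sphere of radius $\alpha$.

We use the standard $\chi^2$ computation. Let $\zeta,\zeta'$ be independent and uniform on a sphere of radius at most $\alpha$ in $\mathbb R^{d'}$. Then
$$\mathrm{KL}\big(\mathbb E_\zeta\,\mathcal N(\zeta,I)^{\otimes b}\,\big\|\,\mathcal N(0,I)^{\otimes b}\big)\le\log\mathbb E\,e^{b\langle\zeta,\zeta'\rangle}\le\frac{b^2\alpha^4}{2d'}.\tag{13}$$
This already gives the bound $\Omega(n_0)$, with no truncation.

**Parameters.** Let $\psi=\sqrt k$ in the announced model and $\psi=k/\log k$ in the unannounced model. Choose a small constant $\kappa$, and then a much smaller constant $\delta$. The constants $C$ below depend on neither. Put
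$$N=\delta\min\{\psi n_0,\ \varepsilon^2n_0^2\}.$$
If $N<n_0$, the bound $\Omega(n_0)$ suffices. So assume that $N\ge n_0$. Since $N\le\delta\sqrt d\,n_0$, this forces $d\ge\delta^{-2}$.

Let $b_0=\lfloor\kappa n_0^2/N\rfloor$, and choose $H$ with $n=2^Hb_0\in[N,2N)$. Then
$$b_0\ge900/\varepsilon^2,\qquad nb_0\le2\kappa n_0^2,\qquad2^H\le\frac{4N^2}{\kappa n_0^2}\le\min\{d/2,\ \psi^2\}.\tag{14}$$
We construct adversaries for which the laws of $n$ samples in the two worlds are at total variation distance less than $1/3$. No correct tester can then use $n$ or fewer samples.

**Revealing the mean one direction at a time.** Divide time into $2^H$ blocks of length $b_0$. Define orthonormal vectors $v_j$ recursively. Let $E_j$ be the orthogonal complement of $v_1,\dots,v_{j-1}$. Let $Y_j$ be the projection onto $E_j$ of the sum of block $j$, and let $v_j=Y_j/\|Y_j\|$.

In world 1, put $a_j=\langle\mu,v_j\rangle$. The *transcript* consists of the samples, with $a_j$ appended after block $j$.

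During block $j$, our adversaries will observe and truncate only coordinates in $E_j^\perp$. They will depend on $\mu$ only through $a_1,\dots,a_{j-1}$. Let $\mu_j$ be the projection of $\mu$ onto $E_j$.

We claim that, given the transcript before block $j$ and the adversary's randomness, $\mu_j$ is uniform on the sphere in $E_j$ of squared radius $\alpha^2-\sum_{i<j}a_i^2$. Assume this for $j$. The likelihood of block $j$ depends on $\mu_j$ only through $\langle\mu_j,Y_j\rangle=a_j\|Y_j\|$. So after conditioning on the block and on $a_j$, the component $\mu_{j+1}$ is still uniform. The claim follows by induction.

The same argument shows that the conditional law of $a_j$ is a fixed function of $a_1,\dots,a_{j-1}$ and $\|Y_j\|$. In world 0, the adversary draws a fictitious $a_j$ from this same conditional law. The numbers $a_j$ thus contribute nothing to the chain rule for the KL divergence of world 1 from world 0.

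In both worlds, the $E_j$-components of block $j$ are conditionally independent of its other components. By (13) and (14), their total contribution over all blocks is at most
$$2^Hb_0^2\alpha^4/d=nb_0/n_0^2\le2\kappa.\tag{15}$$

In world 1, write $Y_j=b_0\mu_j+\sqrt{b_0}\,G$, with $G$ standard Gaussian on $E_j$. Let $G_\perp$ be the part of $G$ orthogonal to $\mu_j$. Then
$$|a_j|\le\frac{\sqrt{b_0}\,\alpha^2+|\langle\mu_j,G\rangle|}{\|G_\perp\|}.$$
The numerator and denominator are conditionally independent, and $\mathbb E\|G_\perp\|^{-4}\le C/d^2$. Since $b_0\ge\alpha^{-2}$, this gives $\mathbb Ea_j^4\le Cb_0^2/n_0^4$. By Minkowski's inequality, every fixed set $L$ of blocks with total length $b$ satisfies
$$\mathbb E\Big(\sum_{j\in L}a_j^2\Big)^2\le Cb^2/n_0^4\quad\text{in world 1}.\tag{16}$$

At the end of a block, the adversaries may *abort*, according to a common rule that depends on the transcript. After aborting, they keep their current distributions forever. Let $\mathcal K$ be the KL divergence between the transcripts stopped at the abort. By Pinsker's inequality, the total variation distance between the full samples is at most
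$$\sqrt{\mathcal K/2}+\Pr[\text{abort in world 1}].\tag{17}$$

**Announced changes.** Raise a flag at the start of every block after the first. By (14), this uses at most $k$ flags.

Let $\hat\mu_j=\sum_{i<j}a_iv_i$, and abort if $\|\hat\mu_j\|>\varepsilon$. Otherwise, during block $j$, give the coordinate along $\hat\mu_j$ the common density from (6), with $a=\|\hat\mu_j\|$.

In world 1, the projection of $\mu$ onto $E_j^\perp$ is exactly $\hat\mu_j$. So the $E_j^\perp$-components have the same conditional law in both worlds, and $\mathcal K\le2\kappa$ by (15). By (16), the abort probability is at most $Cn/(\varepsilon^2n_0^2)\le C\delta$. Hence (17) is less than $1/3$, which proves the lower bound of Theorem 4.1.

**Unannounced changes.** Arrange the blocks as the leaves of a complete binary tree. An internal node $I$ of level $h\in\{0,\dots,H-1\}$ has halves $L_I,R_I$, each containing $b_I=2^hb_0$ samples. When $L_I$ ends, define $a_I\ge0$ and a unit vector $u_I$ by
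$$a_Iu_I=\sum_{j\in L_I}a_jv_j.$$

For a time $t$ in block $j$, there is at most one node of each level with $t\in R_I$. The left halves of these nodes partition the first $j-1$ blocks. Their vectors $u_I$ are therefore orthonormal, and in world 1,
$$\mu=\mu_j+\sum_{I:\,t\in R_I}a_Iu_I.\tag{18}$$

For each node $I$, the adversary runs an independent copy of Lemma 3.5 on the coordinate $\langle u_I,X_t\rangle$, $t\in R_I$. Its parameters are
$$a=a_I,\qquad b=b_I,\qquad D=\lfloor3h/4\rfloor,\qquad\beta=\beta_h=\frac\varepsilon{30}\big(2^{-h/8}+2^{-(H-h)/8}\big).$$
All remaining coordinates are left untruncated. By (14), $\ell=b_I2^{-D}\ge2^{h/4}b_0\ge\beta_h^{-2}$, as the lemma requires. Since $\sum_h\beta_h\le\varepsilon$, the product distribution is admissible with budget $\varepsilon$. An idle copy performs no truncation, so the product changes only when one of the copies does.

Before launching new copies, the adversary aborts in either of two cases:

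- some new node has $a_I>\beta_h$;
- the sum of $a_I\sqrt{b_I}$ over the old and new nodes exceeds $\sqrt\delta\,k$.

By (16), the first case has probability in world 1 at most
$$\sum_h\frac n{2^hb_0}\cdot\frac{C(2^hb_0)^2}{n_0^4\beta_h^4}\le\frac{Cn^2}{\varepsilon^4n_0^4}\sum_h2^{-(H-h)/2}\le C\delta^2.$$
Also, (14) gives $H\le C\log k$. Hence
$$\mathbb E\sum_Ia_I\sqrt{b_I}\le CHn/n_0\le C\delta k,$$
and the second case has probability at most $C\sqrt\delta$.

We next bound $\mathcal K$. The joint density of the transcript and the hidden states has one factor for each copy, and the remaining factors involve no hidden state. So, given the transcript, the hidden states are independent, and each has the conditional law determined by its own copy's outputs.

Within a block, the outputs of the active copies, the $E_j$-components and the remaining coordinates are thus conditionally independent. By (18), the remaining coordinates are standard Gaussian in both worlds. Stopping at an abort only drops nonnegative terms from the chain rule. Lemma 3.5, (15) and (16) now give
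$$\mathcal K\le2\kappa+\sum_h\frac n{2^hb_0}\cdot\frac{C(2^hb_0)^2}{n_0^2}\,2^{-9h/8}\le2\kappa+\frac{Cnb_0}{n_0^2}\sum_h2^{-h/8}\le C\kappa.$$

Finally, by Lemma 3.5 and the second abort rule, the expected number of changes in either world is at most $C\sqrt\delta\,k$. Modify each adversary so that it ignores all changes after the $k$-th. By Markov's inequality, this alters its law by at most $C\sqrt\delta$ in total variation.

By (17), the two resulting laws are at distance at most $C\sqrt\kappa+C\sqrt\delta<1/3$. This proves Lemma 3.6. ∎

## E Proof of the upper bound in Theorem 4.1

Assume that $\sqrt k\le\varepsilon^2n_0$. Then $b\ge K/\alpha^2$, $nb\ge K^2n_0^2$ and $n=O(\sqrt k\,n_0)$. There are at most $2k$ runs, so by convexity
$$M\ge\frac12\Big(\frac{n^2}{2k}-n\Big)\ge\frac{nb}8.$$

Let $U_t$ be the set of earlier times in the run of $t$, and let $w_t=\sum_{s\in U_t}X_s$. Both are predictable, because a flag is raised before its sample is drawn. Since $\nu_s=\nu_t$ for $s\in U_t$,
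$$Z=\sum_t\sum_{s\in U_t}\langle\nu_s,\nu_t\rangle+\sum_t\sum_{s\in U_t}\langle\xi_s,\nu_s\rangle+\sum_t\langle w_t,\xi_t\rangle.$$
The first term is at most $M\alpha^2/100$ if $\mu=0$, and at least $\frac34M\rho^2$ if $\|\mu\|\ge\alpha$.

Each $U_t$ is a subinterval of a fixed interval of length $b$. Doob's maximal inequality and Lemma 2.1 give
$$\mathbb E\Big(\sum_{s\in U_t}\langle\xi_s,\nu_s\rangle\Big)^2\le Cb\rho^2,\qquad\mathbb E\|w_t\|^2\le C(b^2\rho^2+bd).$$
Bound the second term of $Z$ by the triangle inequality, and the third by orthogonality of martingale increments. Together they have $L^2$ norm at most
$$C\big(n\rho\sqrt b+b\rho\sqrt n+\sqrt{nbd}\big)\le CK^{-1/2}\,nb\rho^2.$$
For large $K$, their sum is smaller than $M\rho^2/5$ in absolute value with probability at least $2/3$. On that event, Algorithm 2 answers correctly. ∎
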